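\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cK}{\mathcal K}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Failure of pathwise unique continuation for fourth order Schr\"odinger equations with white noise dispersion, and the sharp H\"older exponent $4/7$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find a limit to the unique continuation property proved by P.~Gao for stochastic fourth order Schr\"odinger equations. For every real $\sigma\neq0$ we construct an adapted complex potential $a$, smooth in $x$ and bounded along almost every Brownian path, such that $idy+y_{xxxx}dt=ay\,dt+\sigma y_{xx}\circ dB$ has a nonzero solution which almost surely stays supported in a prescribed interval. The bound on $a$ necessarily depends on the path. If $\sigma B$ is replaced by a $\gamma$-H\"older function, $1/2<\gamma\le1$, then sufficiently regular solutions have the unique continuation property, for all such functions and all bounded potentials, if and only if $\gamma\ge4/7$. We also show that the power $\lambda^4$ on the diffusion term in Gao's forward Carleman estimates cannot be lowered below $\lambda^{7/2}$.
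\end{abstract}

\section{Introduction}

Let $B$ be a standard Brownian motion, $I=(0,1)$ and $Q=I\times(0,T)$. For the stochastic fourth order Schr\"odinger equation
\begin{equation}\label{gao}
idy+y_{xxxx}dt=f\,dt+g\,dB\ \text{ in }Q,\qquad y=y_x=0\ \text{ at }x=0,1,
\end{equation}
Gao \cite[Theorems 1.1 and 1.2]{G} proved Carleman estimates of the form
\begin{multline}\label{carl}
E\int_Q\theta^2\sum_{m=0}^3(\lambda\varphi)^{7-2m}|\partial_x^my|^2dxdt\\
\le C\Big[\mathcal O(y)+E\int_Q\theta^2|f|^2dxdt+E\int_Q\theta^2\sum_{m=0}^2(\lambda\varphi)^{4-2m}|\partial_x^mg|^2dxdt\Big].
\end{multline}
Here $\lambda$ is large, and $\mathcal O(y)$ is a weighted observation of $y,y_{xxx}$ on an open set $I_0$, or of $y_{xx},y_{xxx}$ at $x=0$. We regard the second parameter of \cite{G} as fixed. Then $\theta=e^{\lambda\Theta}$, the functions $\Theta$ and $\varphi>0$ are smooth in $Q$, and $\Theta_x\ne0$ for $x\notin I_0$. For $f=ay$ and $g=by$ with $a,b\in L^\infty_{\mathcal F}(0,T;W^{4,\infty}(I))$, it follows that $y=0$ whenever one of the observations vanishes almost surely \cite[Corollaries 1.2 and 1.4]{G}.

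The left side of (\ref{carl}) is strong enough to absorb $y_x$ in the noise, but not $y_{xx}$. Our aim is to decide whether this reflects the method or the equation. We therefore study
\begin{equation}\label{eq}
idy+y_{xxxx}dt=ay\,dt+y_{xx}\circ dw
\end{equation}
with a real modulation $w$. The case $w=\sigma B$ is white noise dispersion, a conservative noise studied for second order equations in \cite{BD,DT}; see \cite{CG} for general modulations.

For $w=0$, Carleman estimates and unique continuation results can be found in \cite{I,Z,HHZ}. Recent work on stochastic equations includes unique continuation for wave equations \cite{LL}, and a counterexample to observability for a backward heat equation whose martingale integrand is not observed \cite{HL}. We know of no earlier result, positive or negative, on unique continuation for (\ref{eq}) with rough $w$.

We use the following notation and conventions.

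(H1) $T>0$, $I_0\subset I$ is a nonempty open interval with $\overline{I_0}\ne\overline I$, and $Q^{I_0}=I_0\times(0,T)$.

(H2) $(\Omega,\mathcal F,\{\mathcal F_t\},P)$ satisfies the usual conditions, and $w$ is a real continuous adapted process with $w(0)=0$. It may be deterministic.

(H3) A continuous function on a compact interval is called \emph{$H$-rough} if, for each $\eta>0$, its oscillation on every subinterval of sufficiently small length $h$ lies between $h^{H+\eta}$ and $h^{H-\eta}$. The lower bound is the H\"older roughness of \cite{HP}. Almost every path of a fractional Brownian motion of Hurst index $H$ is $H$-rough (see Section 2).

(H4) $H^\infty=\bigcap_mH^m(\R;\mathbb C)$ and $A=-i\partial_x^2$. The group $e^{zA}$, $z\in\R$, is unitary on each $H^m(\R)$.

\begin{definition}
An adapted process $y$ is \emph{admissible} if $e^{-wA}y$ has paths in $C^1([0,T];H^\infty)$. We then put
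\[
Ly=ie^{wA}\partial_t(e^{-wA}y)+y_{xxxx},
\]
and call $y$ a \emph{smooth solution} of (\ref{eq}) if $Ly=ay$.
\end{definition}

If $w=\sigma B$, It\^o's formula applied to $(z,v)\mapsto e^{zA}v$ shows that a smooth solution satisfies (\ref{eq}) in the Stratonovich sense. If $w\in C^\gamma$ with $\gamma>1/2$, it belongs to $C^\gamma([0,T];H^m(\R))$ for all $m$, and by the chain rule it satisfies (\ref{eq}) with a Young integral \cite{Y}.

\subsection{A counterexample and its application}

\begin{theorem}\label{T1}
Let $1/2\le H<4/7$, let almost every path of $w$ be $H$-rough on $[0,T]$, and let $0<\alpha<\beta<1$. There exist an adapted complex potential $a$ with paths in $C([0,T];H^\infty)$ and a smooth solution $y$ of (\ref{eq}), with deterministic initial value, such that almost surely
\[
y(\cdot,t)\not\equiv0\quad\text{and}\quad y(\cdot,t)=a(\cdot,t)=0\ \text{ outside }(\alpha,\beta),\qquad\text{for all }t\in[0,T].
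\]
If $w$ is deterministic, so are $a$ and $y$.
\end{theorem}

Note that the modulation is given in advance, the noise has a constant coefficient, and the potential does not anticipate the noise.

\begin{corollary}\label{C1}
Let $w=\sigma B$ with $\sigma\in\R\setminus\{0\}$.

i) There are $a$ and $y$ as in Theorem \ref{T1} such that $y$ satisfies the boundary conditions of (\ref{gao}), $y(\cdot,0)\not\equiv0$, and almost surely
\[
y=0\ \text{ in }Q^{I_0},\qquad y_{xx}(0,\cdot)=y_{xxx}(0,\cdot)=0\ \text{ in }(0,T).
\]

ii) For each $\eta>0$ there is a stopping time $\rho\le T$ such that $P(\rho=T)\ge1-\eta$ and $a(x,t\wedge\rho)$ belongs to $L^\infty_{\mathcal F}(0,T;W^{4,\infty}(I))$.

iii) No pair $(a,y)$ with the properties in Theorem \ref{T1} satisfies ii) with $\eta=0$.
\end{corollary}

Thus no observability inequality holds for this potential, even with a random constant. With a potential in the class of \cite{G}, a nonzero solution can stay confined with probability arbitrarily close to one, though not equal to one.

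\begin{remark}
The noise of \cite{G} allows no such example, even without uniform bounds. If the noise is $by\,dB$, with $b$ adapted and with paths in $C([0,T];H^\infty)$, put $v=\exp(i\int_0^tb\,dB)y$. If the noise is $i\sigma y_x\circ dB$, put $v(x,t)=y(x-\sigma B(t),t)$. In both cases, for almost every fixed $\omega$, $v$ has bounded support and $|iv_t+v_{xxxx}|\le C\sum_{m\le3}|\partial_x^mv|$. After rescaling the interval, (\ref{carl}) with $g=0$ gives $v=0$.
\end{remark}

\subsection{A Carleman estimate for H\"older modulations and its application}

The number $4/7$ in Theorem \ref{T1} is optimal. Put $\psi(x)=x+x^2/2$, and let $\|\cdot\|_*$ be the norm of $C^{4/7}([0,T];H^5(\R))$.

\begin{theorem}\label{T2}
There are absolute constants $\varepsilon_0,\lambda_0,C_0>0$ with the following property. Let $w$ be deterministic with $|w(t)-w(s)|\le\varepsilon_0|t-s|^{4/7}$. Let $u\in C^{4/7}([0,T];H^4(\R))$, $f\in L^\infty(0,T;L^2(\R))$ and $g\in C^{4/7}([0,T];H^5(\R))$ vanish for $x\notin I$ and for $t$ near $0$ and $T$. Assume that $g=0$ for $x\ge\eta$, where $0<\eta<1$, and that
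\[
idu+u_{xxxx}dt=f\,dt+(u_{xx}+g)\,dw
\]
in Young's sense. Then for $\lambda\ge\lambda_0$,
\begin{equation}\label{car2}
\lambda^7\int_Qe^{2\lambda\psi}|u|^2dxdt\le C_0\int_Qe^{2\lambda\psi}|f|^2dxdt+C(T)\lambda^{15}e^{2\lambda\psi(\eta)}\|g\|_*^2 .
\end{equation}
\end{theorem}

\begin{corollary}\label{C2}
Let $1/2<\gamma\le1$. The following statement is true if and only if $\gamma\ge4/7$: for all real $w\in C^\gamma([0,T])$ and all complex $a\in L^\infty(Q)$, every Young solution $y\in C^\gamma([0,T];H^6(I))$ of (\ref{eq}) in $Q$ which vanishes in $Q^{I_0}$ is zero. The same equivalence holds if vanishing in $Q^{I_0}$ is replaced by $y=y_x=y_{xx}=y_{xxx}=0$ at $x=0$.
\end{corollary}

\subsection{A lower bound for the diffusion term}

The wave packets behind Theorem \ref{T1} also limit any sharpening of (\ref{carl}) itself.

\begin{theorem}\label{T3}
Suppose that (\ref{carl}), with either observation, remains true for all large $\lambda$ when its last term is multiplied by $\lambda^{-s}$. Then $s\le1/2$.
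\end{theorem}

Absorbing $\lambda^{4-s}|y_{xx}|^2$ on the left of (\ref{carl}) would require $s\ge1$. We do not prove that $s=1/2$ is attained.

Here is the mechanism of Theorem \ref{T1}. For $\zeta=k(1\pm i)$, the free solution $\exp(\zeta x+i\zeta^4t-i\zeta^2w(t))$ has modulus $\exp(kx\pm2k^2w(t))$. Whichever way $w$ moves, one of the two is amplified in a time of about $k^{-2/H}$. The convexity that yields $\lambda^7$ in (\ref{carl}) acts in time $k^{-7/2}$, which is longer exactly when $H<4/7$. We create slightly damped packets of both kinds at many fixed times. The noise always amplifies some of them, and these dominate all the packets that are being created or removed.

Cutting off a solution where another one dominates is the classical idea behind counterexamples to unique continuation \cite{P,H,M}. Three further difficulties arise here. A cutoff in $x$ produces a $dw$ term, which no potential can absorb. The zeros of the sum are random. Finally, the path may be atypical on finitely many scales, and these are not known in advance. In the proof of Theorem \ref{T2}, the forward and backward splitting of frequencies follows \cite{KPV}, and the use of tangent linear weights is in the spirit of \cite{W}.

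Section 2 constructs cutoffs that produce no $dw$ term, and Section 3 estimates the packets. Sections 4, 5 and 6 contain the proofs of the three theorems and of their corollaries.

\section{An identity for cutoff functions}

We first justify the last sentence of (H3). The upper bound follows from Kolmogorov's criterion. By \cite{MR}, a fractional Brownian motion satisfies $P(\sup_{[0,1]}|B^H|\le r)\le\exp(-cr^{-1/H})$ for small $r$. So its oscillation on a given interval of small length $h$ is below $h^{H+\eta}$ with probability at most $\exp(-ch^{-\eta/H})$. The Borel--Cantelli lemma over dyadic intervals gives the lower bound.

In Sections 2--4, $w$ is as in Theorem \ref{T1}. Fix one $H$-rough sample path $w_*$, set $w(t)=w_*(-t)$ on $[-T,0]$, and extend $w$ by constants outside $[-T,T]$. Then $w$ is deterministic for $t\le0$, $H$-rough on $[-T,T]$ and $\frac13$-H\"older on $\R$. Constants $C$, terms $o(1)$ and the meaning of ``large $k$'' may depend on $\omega$. All the parameters that we choose are deterministic.

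If $u$ is admissible and $\kappa$ is an adapted scalar $C^1$ process, then $\kappa u$ is admissible and $L(\kappa u)=\kappa Lu+i\kappa'u$. If $u_n$ are admissible and almost surely $u_n\to u$, $Lu_n\to f$ in $C([0,T];H^\infty)$, then $u$ is admissible and $Lu=f$.

\begin{lemma}\label{L1}
For $0<\varepsilon\le1$ there are continuous adapted processes $\cE_n,\widetilde\cE_n$, $n\ge1$, deterministic at $t=0$, such that
\begin{equation}\label{coef}
|\cE_n(t)|+\varepsilon^3|\widetilde\cE_n(t)|\le(C\varepsilon)^nn^{-5n}
\end{equation}
with $C$ independent of $\varepsilon$, and such that the entire functions $\cE(t,s)=1+\sum\cE_n(t)s^n$ and $\widetilde\cE(t,s)=\sum\widetilde\cE_n(t)s^n$ satisfy
\begin{equation}\label{ode}
\partial_t\big(e^{-sw(t)}\cE(t,s)\big)=e^{-sw(t)}\widetilde\cE(t,s),\qquad s\in\mathbb C .
\end{equation}
\end{lemma}

\begin{proof}
For $j\ge0$ let $w_j(t)$ be the mean of $w$ over $[t-\varepsilon^38^{-j},t]$, and let $\Delta_j=w_{j+1}-w_j$. Then
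\[
|w-w_j|+|\Delta_j|\le C\varepsilon2^{-j},\qquad |w_j'|+|\Delta_j'|\le C\varepsilon^{-2}4^j,\qquad|\Delta_j^3\Delta_j'|\le C\varepsilon2^{-j}.
\]
Let $p(z)=1+z+z^2/2+z^3/6$, so that $(pe^{-z})'=-z^3e^{-z}/6$. Define
\[
\cE=\prod_{j\ge0}p(s\Delta_j),\qquad
\widetilde\cE=-sw_0'\,\cE-\frac{s^4}6\sum_{j\ge0}\Delta_j^3\Delta_j'\prod_{m\ne j}p(s\Delta_m).
\]
Since $|p(z)|\le(1+|z|)^3\le\exp(15|z|^{1/5})$, these expressions converge locally uniformly and
\[
|\cE|+\varepsilon^3|\widetilde\cE|\le C\exp(C|\varepsilon s|^{1/5}).
\]
Also $\cE(t,0)=1$ and $\widetilde\cE(t,0)=0$. Cauchy's inequality on the circle $|\varepsilon s|=n^5$ gives (\ref{coef}). To get (\ref{ode}), differentiate $e^{-sw_0}\prod_{j\le N}p(s\Delta_j)e^{-s\Delta_j}$ and let $N\to\infty$.
\end{proof}

Fix a nondecreasing Gevrey function $\vartheta$ with $\vartheta=0$ on $(-\infty,0]$, $\vartheta(x)+\vartheta(1-x)=1$ and $|\vartheta^{(n)}|\le D_0^nn^{2n}$ for $n\ge1$, where $D_0\ge1$. For a compact interval $J$ and $0<d\le\min(1,|J|/2)$, put
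\[
\chi_{J,d}(x)=\vartheta\big(\dist(x,\R\setminus J)/d\big).
\]

\begin{lemma}\label{L2}
Let $\chi=\chi_{J,d}$, $D=D_0/d$, $\varepsilon\le D^{-2}$ and $|\zeta|\le D$. With $A_\zeta=-i(\partial_x^2+2\zeta\partial_x)$, define
\[
\chi^\sharp_\zeta=\chi+\sum_{n\ge1}\cE_n(t)A_\zeta^n\chi,\qquad\widetilde\chi_\zeta=\sum_{n\ge1}\widetilde\cE_n(t)A_\zeta^n\chi .
\]
Then $\chi^\sharp_\zeta-\chi$ and $\widetilde\chi_\zeta$ are holomorphic in $\zeta$, vanish outside $\operatorname{supp}\chi'$, and satisfy
\begin{equation}\label{sharp}
|\partial_x^m(\chi_\zeta^\sharp-\chi)|+\varepsilon^3|\partial_x^m\widetilde\chi_\zeta|\le C_m\varepsilon D^{m+2}.
\end{equation}
If $e_\zeta=\exp(\zeta x+i\zeta^4t-i\zeta^2w(t))$, then $e_\zeta\chi^\sharp_\zeta$ is admissible and
\begin{equation}\label{id}
L(e_\zeta\chi_\zeta^\sharp)=e_\zeta\big[i\widetilde\chi_\zeta+\big((\partial_x+\zeta)^4-\zeta^4\big)\chi^\sharp_\zeta\big].
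\end{equation}
In particular, $L(e_\zeta\chi_\zeta^\sharp)$ vanishes outside $\operatorname{supp}\chi'$.
\end{lemma}

\begin{proof}
We have $|\partial_x^mA_\zeta^n\chi|\le3^nD^{2n+m}(2n+m)^{4n+2m}$. By (\ref{coef}), both series converge uniformly with all $x$-derivatives, and (\ref{sharp}) holds.

Next, $e^{\zeta x}A_\zeta^n\chi=(A+i\zeta^2)^n(e^{\zeta x}\chi)$. Hence the Fourier transform in $x$ of $e^{-wA}(e_\zeta\chi^\sharp_\zeta)$ is
\[
e^{i\zeta^4t}e^{-sw(t)}\cE(t,s)\,\widehat{e^{\zeta x}\chi}(\xi),\qquad s=i\xi^2+i\zeta^2 .
\]
By (\ref{ode}), its time derivative is the Fourier transform of $e^{-wA}[e_\zeta(i\zeta^4\chi_\zeta^\sharp+\widetilde\chi_\zeta)]$, which is continuous with values in $H^\infty$. This proves admissibility and (\ref{id}).
\end{proof}

\begin{lemma}\label{L3}
Let $J\subset I$ be a compact interval and $\rho\ge0$ a stopping time. Let $r$ be an adapted process with paths in $C(J\times[0,T])$, which vanishes for $x\in\partial J$ and for $t\le\rho$. There are admissible $r_n$ such that $r_n$ and $Lr_n$ vanish for $x\notin J$ and for $t\le\rho$, and almost surely $r_n\to r$ uniformly on $J\times[0,T]$.
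\end{lemma}

\begin{proof}
Put $r=0$ for $t<0$. Let $\xi_0<\dots<\xi_n$ divide $J$ into parts of length $d=|J|/n$, and let $\chi_m=\chi_{[\xi_m-d,\xi_m+d],d}$. These functions sum to $1$ on $J$. Apply Lemma \ref{L2} with $\zeta=0$ and $\varepsilon=D^{-3}$, and set
\[
r_n=\sum_{m=1}^{n-1}\Big(n\int_{t-1/n}^tr(\xi_m,s)\,ds\Big)(\chi_m)_0^\sharp .
\]
The omitted terms $m=0,n$ are zero. The supports have bounded overlap, and $|(\chi_m)^\sharp_0-\chi_m|\le C/n$. So the convergence follows from the uniform continuity of $r$. The scalar coefficients and their derivatives vanish for $t\le\rho$.
\end{proof}

\section{Wave packets for a modulated fourth order Schr\"odinger operator}

Since $H<4/7$, we can fix $\delta\in(0,1/20)$ with
\begin{equation}\label{delta}
(2-3\delta)/H>7/2+3\delta .
\end{equation}
For an integer $k$, called the level, put
\begin{gather*}
x_k=k^{-\delta},\quad q=k^{1+2\delta},\quad\ell=k^{-1/2+\delta},\quad R=2q\ell,\quad h=k^{-(2-3\delta)/H},\quad d=k^{-90},\\
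\zeta_\pm=k+i(\pm k-k^{4\delta-3}h^{-1}),\qquad z_k=x_k+\ell .
\end{gather*}
Then $q\ell^2=k^{4\delta}$. Since $H\ge1/2$, we have $h\ge k^{-4+6\delta}$, and so $k^{4\delta-3}h^{-1}=o(k)$. From $\im(k+i\xi)^4=4k\xi(k^2-\xi^2)$ we get
\begin{equation}\label{im}
\im\zeta_\pm^4=(8+o(1))k^{4\delta}h^{-1},\qquad\im\zeta_\pm^2=\pm(2+o(1))k^2 .
\end{equation}
Fix $k_0$ so that for all $k\ge k_0$,
\[
2/k\le\ell\le x_k/2,\quad3k^{-5}\le h\le T,\quad z_k<(\beta-\alpha)/2,\quad|\zeta_\pm|+2R\le 4k .
\]

An index is a triple $j=(k,n,*)$ with $k\ge k_0$, $n\in\mathbb Z$, $t_j:=nk^{-5}\in[-h,T]$ and $*\in\{+,-,0\}$. Its box is
\[
Q_j=[x_k-\ell,x_k+\ell]\times[t_j,t_j+h].
\]
Its frame $\Sigma_j$ is the set of points of $Q_j$ at distance at most $d$ from $\partial Q_j$. We only consider points with $0\le t\le T$. For $*=\pm$ and $X=x-x_k$, put
\begin{gather*}
V(x)=\tfrac{\delta}{1-\delta}x^{1-1/\delta},\qquad
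\Phi_j(\zeta)=-V(x_k)+\zeta X+i\zeta^4(t-t_j)-i\zeta^2(w(t)-w(t_j)),\\
\cG_j[\Xi]=\frac1{\sqrt{2\pi q}}\int_{-R}^Re^{\Phi_j(\zeta_\pm+i\eta)-\eta^2/(2q)}\,\Xi(\zeta_\pm+i\eta)\,d\eta,\qquad
M_j=|e^{\Phi_j(\zeta_\pm)}|e^{-qX^2/2}.
\end{gather*}
For $*=0$ put $\cG_j[\Xi]=e^{-k}\Xi(0)$ and $M_j=e^{-k}$.

\begin{lemma}\label{L4}
Let $k$ be large and $j$ of level $k$. For every bounded holomorphic $\Xi$ on $\{|\zeta|<5k\}$, we have on $Q_j$
\[
|\cG_j[\Xi]|\le2M_j\sup|\Xi|,\qquad|\cG_j[1]|\ge M_j/2 .
\]
\end{lemma}

\begin{proof}
Only $*=\pm$ needs proof. On $Q_j$ we have
\begin{equation}\label{osc}
k^2|w(t)-w(t_j)|\le k^{3\delta+o(1)}.
\end{equation}
Write $\Phi_j(\zeta_\pm+i\eta)=\Phi_j(\zeta_\pm)+i\eta X+\Psi(\eta)$. For complex $\eta$ with $|\eta|\le2R$, (\ref{delta}) and (\ref{osc}) give
\[
|\Psi|\le Ck^3Rh+CkR|w(t)-w(t_j)|\le Ck^{7/2+3\delta}h+k^{-1/2+6\delta+o(1)}=o(1).
\]
Now $i\eta X-\eta^2/(2q)=-qX^2/2-(\eta-iqX)^2/(2q)$ and $|qX|\le R/2$. Move the segment of integration to $[-R,R]+iqX$. There the Gaussian $(2\pi q)^{-1/2}e^{-(\eta-iqX)^2/(2q)}$ is positive and has integral $1-o(1)$. On the two vertical sides its modulus is at most $e^{-3R^2/(8q)}\le e^{-k^{4\delta}}$. Both estimates follow.
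\end{proof}

Let $S_k=[x_{k+1},x_k]\times[0,T]$.

\begin{lemma}\label{L5}
For large $k$, the indices $j$ of level $k$ have the following properties.

i) $M_j\le\exp(-V(x)+k^{4\delta})$ on $Q_j$.

ii) $M_j\le2e^{-V(x)}$ at the points of $Q_j$ within distance $k^{-5}$ of $\partial Q_j$.

iii) Every $(x,t)\in S_k$ lies in some $Q_j$ with $M_j(x,t)\ge\exp(-V(x)+k^{\delta/2})$.
\end{lemma}

\begin{proof}
On $Q_j$, $V$ is comparable to $k^{1-\delta}$. This gives i) and ii) for $*=0$. Moreover $V'(x_k)=-k$, and $V''=O(k^{1+\delta})=o(q)$ on $Q_j$. So for $*=\pm$, (\ref{im}) yields
\begin{multline}\label{logM}
\log M_j+V(x)=-(\tfrac12+o(1))qX^2-(8+o(1))k^{4\delta}\frac{t-t_j}h\\
\pm(2+o(1))k^2(w(t)-w(t_j)).
\end{multline}
With (\ref{osc}), this gives i). It also shows that (\ref{logM}) is negative if $|X|\ge\ell/2$ or $t-t_j\ge h/2$. If $t-t_j\le k^{-5}$, the last term is at most $k^{2-5H+o(1)}=o(1)$. This proves ii).

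For iii), let $h'=k^{-(2-\delta)/H}$. By roughness, there is $s\in[t-h',t]$ with $k^2|w(t)-w(s)|\ge k^{\delta-o(1)}$. Choose $n$ with $t_j\le s<t_j+k^{-5}$. Then $k^2|w(t)-w(t_j)|\ge k^{\delta-o(1)}$ and $0\le t-t_j\le2h'\le h$. Choose the sign that makes the last term of (\ref{logM}) positive. The first term is $o(1)$, because $|X|\le1/k$. The second is $O(k^{4\delta-2\delta/H})=O(k^{\delta/2})$. So (\ref{logM}) exceeds $k^{\delta/2}$.
\end{proof}

Take $\chi=\chi_{[x_k-\ell,x_k+\ell],d}$ and $\varepsilon=D^{-2}$ in Lemma \ref{L2}, and define the packet
\[
v_j(x,t)=\chi_{[t_j,t_j+h],d}(t)\;\cG_j\big[\zeta\mapsto\chi^\sharp_\zeta(x,t)\big](x,t).
\]
It vanishes outside $Q_j$, so it is adapted, and it is deterministic at $t=0$. By Lemma \ref{L2} it is admissible, it equals $\cG_j[1]$ on $Q_j\setminus\Sigma_j$, and $Lv_j$ vanishes outside $\Sigma_j$. By (\ref{id}), each of $\partial_x^mv_j$ and $\partial_x^mLv_j$ has the form $\cG_j[\Xi]$, where by (\ref{sharp}) $\Xi$ is bounded by a power of $k$. So for large $k$, Lemma \ref{L4} gives
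\begin{equation}\label{vj}
|v_j|\le CM_j,\qquad|\partial_x^mv_j|+|\partial_x^mLv_j|\le C_mk^{C_m}M_j\qquad\text{on }Q_j .
\end{equation}

\section{Proof of Theorem \ref{T1} and Corollary \ref{C1}}

\subsection{Proof of Theorem \ref{T1}}

For constants $|c_j|\le1$, put $Y=\sum_jc_jv_j$ and $\Sigma=\bigcup_j\Sigma_j$. There are $O(k^5)$ indices of level $k$. By (\ref{vj}) and Lemma \ref{L5} i), the series and its image under $L$ converge in $C([0,T];H^\infty)$. So $Y$ is admissible, $Y=0$ for $x\notin(0,z_{k_0})$, and $LY=0$ outside $\Sigma$. The boxes are locally finite in $\{x>0\}$, so $\Sigma$ is relatively closed there. It contains every segment $\{z_k\}\times[0,T]$.

Put $\cM=\max_j|v_j|$. For large $k$, the boxes meeting $S_k$ have level in $[k/2,2k]$, because $\ell=o(x_k)$. Hence there are $O(k^6)$ of them. The point in Lemma \ref{L5} iii) is outside $\Sigma_j$, by part ii). Thus Lemmas \ref{L4} and \ref{L5} give, on $S_k$,
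\begin{equation}\label{env}
e^{-V}\le2e^{-k^{\delta/2}}\cM,\qquad M_j\le4e^{-k^{\delta/2}}\cM\ \text{ on }\Sigma_j,\qquad M_j\le2\cM\ \text{ on }Q_j .
\end{equation}

\textbf{Step 1.} Let $\mathbb D=T\mathbb Q\cap[0,T]$. We show that there are deterministic $c_j$ such that almost surely
\begin{gather}
|Y|\ge k^{-80}\cM\quad\text{on }\Sigma\cap S_k,\text{ for all large }k,\label{nz1}\\
Y(x,t)\ne0\quad\text{for }0<x\le x_{k_0},\ t\in\mathbb D .\label{nz2}
\end{gather}
Let the $c_j$ be independent and uniform on the unit disc, on an auxiliary probability space. Both properties are jointly measurable in $\omega$ and $(c_j)$. By Fubini's theorem, it suffices to prove them for a fixed $H$-rough path and almost all $(c_j)$.

Call a subset of $S_k$ a cell if each of $x$, $t$ and $w(t)$ varies on it by at most $d=k^{-90}$. A frame meeting $S_k$ is covered by $Cd^{-1}$ squares of side $d$. On each square, $w$ varies by at most $Cd^{1/3}$. So $\Sigma\cap S_k$ is covered by $Ck^6d^{-5/3}$ cells.

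Let $\mathbf p=(x,t)$ and $\mathbf p'=(x',t')$ lie in one cell. We claim that for all $j$,
\begin{equation}\label{diff}
|v_j(\mathbf p')-v_j(\mathbf p)|\le Ck^4d\,\cM(\mathbf p).
\end{equation}
If both points are in $Q_j\setminus\Sigma_j$, the difference equals $\cG_j[\Xi](\mathbf p)$ with
\[
\Xi(\zeta)=e^{\zeta(x'-x)+i\zeta^4(t'-t)-i\zeta^2(w(t')-w(t))}-1=O(k^4d),
\]
and we use Lemma \ref{L4} and (\ref{env}). Otherwise each of the two points is outside $Q_j$ or within $Cd$ of $\partial Q_j$. Since $|V(x)-V(x')|\le1$, Lemma \ref{L5} ii), (\ref{vj}) and (\ref{env}) then bound both values by $Ce^{-k^{\delta/2}}\cM(\mathbf p)$. This proves (\ref{diff}). In particular, for large $k$,
\[
|Y(\mathbf p')-Y(\mathbf p)|\le Ck^{10}d\,\cM(\mathbf p),\qquad\cM(\mathbf p')\le2\cM(\mathbf p).
\]

Pick one point $\mathbf p$ in each cell. The inequality in (\ref{nz1}) holds if $|Y(\mathbf p)|\ge k^{11}d\,\cM(\mathbf p)$ at all these points. For one point, condition on all coefficients except that of a largest packet at $\mathbf p$. This shows that the probability of failure is at most $(k^{11}d)^2$. The total probability of failure at level $k$ is therefore at most $Ck^{28}d^{1/3}=Ck^{-2}$. The Borel--Cantelli lemma gives (\ref{nz1}).

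For (\ref{nz2}), fix any $k\ge k_0$ and $t\in\mathbb D$. There is $j=(k,n,0)$ with $v_j(\cdot,t)=e^{-k}$ on $[x_{k+1},x_k]$. The sum of the other terms maps this interval onto a set of planar measure zero, because it is smooth in $x$. Almost surely $-c_je^{-k}$ avoids that set. There are countably many pairs $(k,t)$, so (\ref{nz2}) follows.

From now on the $c_j$ are fixed. By (\ref{vj}) and (\ref{env}), we have on $S_k$, for large $k$,
\[
|\partial_x^mY|\le C_mk^{C_m}\cM,\qquad|\partial_x^mLY|\le C_mk^{C_m}e^{-k^{\delta/2}}\cM .
\]
Together with (\ref{nz1}), this gives
\begin{equation}\label{flat}
|\partial_x^m(LY/Y)|\le C_mk^{C_m}e^{-k^{\delta/2}}\quad\text{on }\Sigma\cap S_k .
\end{equation}

\textbf{Step 2.} The quotient $LY/Y$ is now under control in a random neighbourhood of $x=0$. We repair the remaining region in an adapted way. Put
\[
W(x,t)=Y(x-\alpha,t)+Y(\beta-x,t).
\]
This process is admissible, and its two terms have disjoint supports. Let $\Gamma$ be the union of the two corresponding copies of $\Sigma$, and put
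\[
J_k=[\alpha+z_k,\beta-z_k],\qquad\Gamma_k=\Gamma\cup(J_k\times[0,T]).
\]
By (\ref{nz1}), almost surely, for all large $k$,
\begin{equation}\label{W}
W\text{ has no zero }(x,t)\in\Gamma_k\text{ with }x\notin\operatorname{int}J_k .
\end{equation}

We construct integers $k_1<k_2<\cdots$, stopping times $0=\rho_1\le\rho_2\le\cdots$ with values in $\mathbb D$, and admissible processes $y^n$, such that almost surely:
\begin{itemize}
\item[(a)] $y^n-W$ and $L(y^n-W)$ vanish for $x\notin J_{k_n}$;
\item[(b)] $y^n(\cdot,\rho_n)$ has no zero in $(\alpha,\beta)$;
\item[(c)] $y^{n+1}=y^n$ and $Ly^{n+1}=Ly^n$ for $t\le\rho_n$;
\item[(d)] $y^{n+1}$ has no zero in $\Gamma_{k_{n+1}}\cap\{\rho_n\le t\le\rho_{n+1}\}$.
\end{itemize}
In addition, we will have $P(\rho_{n+1}<T)\le2^{-n}$.

Choose $k_1$ with $z_{k_1}<x_{k_0}$. Choose $\chi=\chi_{J_{k_1},d'}$ with $d'$ so small that $\chi=1$ near $[\alpha+x_{k_0},\beta-x_{k_0}]$. Set $y^1=W+c\chi_0^\sharp$, where $c$ is small and $-c$ is not a value of the deterministic smooth function $W(\cdot,0)$. Then (a) holds, and (b) follows from (\ref{nz2}).

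Suppose that $k_n,\rho_n,y^n$ satisfy (a) and (b), and let $\eta=2^{-n-2}$. Choose $k_{n+1}>k_n$ so that (\ref{W}) holds for $k=k_{n+1}$ with probability at least $1-\eta$. Write $J_{k_{n+1}}=[\xi_0,\xi_1]$. For $\iota=0,1$, let
\[
g_\iota(t)=1\ \ (t\le\rho_n),\qquad g_\iota(t)=y^n(\xi_\iota,t)/y^n(\xi_\iota,\rho_n)\ \ (t\ge\rho_n).
\]
These continuous adapted processes do not vanish when (\ref{W}) holds. Let $\tau$ be the first time at which $\min_\iota|g_\iota|\le\gamma_0$, with $\tau=\infty$ if there is none. Choose $\gamma_0\in(0,1)$ so small that, with probability at least $1-2\eta$, both (\ref{W}) and $\tau=\infty$ hold.

Let $\Lambda_\iota$ be the continuous logarithm of $g_\iota(t\wedge\tau)$ with $\Lambda_\iota(0)=0$. On $J_{k_{n+1}}$ put $r=0$ for $t\le\rho_n$, and for $t\ge\rho_n$ put
\[
r(x,t)=y^n(x,\rho_n)\exp\Big(\frac{(\xi_1-x)\Lambda_0(t)+(x-\xi_0)\Lambda_1(t)}{\xi_1-\xi_0}\Big)-y^n(x,t\wedge\tau).
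\]
This process satisfies the hypotheses of Lemma \ref{L3}. If $\tau=\infty$, then by (b) the function $y^n+r$ has no zero in $J_{k_{n+1}}\times[\rho_n,T]$. Set $y^{n+1}=y^n+r_N$, with $r_N$ from Lemma \ref{L3}. Then (a) and (c) hold. For $N$ large, the event
\[
G=\{y^{n+1}\text{ has no zero in }\Gamma_{k_{n+1}}\cap\{t\ge\rho_n\}\}
\]
has probability at least $1-3\eta$.

\textbf{Step 3.} To finish the induction, we must stop at a time in $\mathbb D$ strictly before the first such zero. The device is the one used to announce a predictable time by discrete ones \cite[Chapter IV]{DM}. For $m\ge k_{n+1}$, consider the continuous adapted process
\[
\mu_m(t)=\min_{x\in J_m}\big(|y^{n+1}(x,t)|+\dist((x,t),\Gamma_{k_{n+1}})\big).
\]
Let $\tau_m$ be its first zero in $[\rho_n,T]$, or $\infty$ if there is none. By (b) and (c), $\tau_m>\rho_n$. By (\ref{W}), almost surely $\tau_m$ equals a fixed value $\tau_*$ for all large $m$. This is the first time $t\ge\rho_n$ at which $y^{n+1}$ has a zero in $\Gamma_{k_{n+1}}$.

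Let $s_m$ be the first multiple of $T/N_m$ in $[\rho_n,T]$ at which $\mu_m\le\gamma_m$, or $T$ if there is none. It is a stopping time. By choosing first $\gamma_m>0$ small and then the integer $N_m$ large, we ensure that
\begin{equation}\label{ann}
(\tau_m-1/m)\wedge T\le s_m<\tau_m
\end{equation}
with probability at least $1-2^{-m}\eta$. Indeed, $\mu_m$ has a positive lower bound on $[\rho_n,(\tau_m-1/m)\wedge T]$, which gives the first inequality. If $\tau_m<\infty$, then $\mu_m\le\gamma_m$ on an interval to the left of $\tau_m$, which gives the second.

Put $\rho_{n+1}=\inf_ms_m$. By the Borel--Cantelli lemma, almost surely (\ref{ann}) holds for all large $m$. Then $s_m\to\tau_*\wedge T$, and eventually $s_m\le\tau_*\wedge T$, so the infimum is attained. Thus $\rho_{n+1}$ is a stopping time with values in $\mathbb D$, and $\rho_n\le\rho_{n+1}<\tau_*$. This gives (d). Property (b) for $n+1$ follows from (d) on $J_{k_{n+1}}$, and from (a) and (\ref{nz2}) elsewhere. On $G$ all the $\tau_m$ are infinite, so (\ref{ann}) yields $P(\rho_{n+1}<T)\le4\eta=2^{-n}$.

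\textbf{Step 4.} Almost surely $\rho_{n_*}=T$ for some $n_*$, and then $y^n=y^{n_*}$ for $n\ge n_*$. So $y=\lim y^n$ is admissible, and $y(\cdot,0)=y^1(\cdot,0)$ is deterministic. The set
\[
Z=\Gamma\cup\bigcup_{n<n_*}\big(J_{k_{n+1}}\times[\rho_n,\rho_{n+1}]\big)
\]
is relatively closed in $(\alpha,\beta)\times[0,T]$. By (a), (c) and (d), $y$ has no zero in $Z$, and $Ly=0$ outside $Z$. In particular $y(\cdot,t)\not\equiv0$ for every $t$.

Define $a=Ly/y$ where $y\ne0$, and $a=0$ elsewhere. Then $a$ is adapted and $Ly=ay$. The relatively open sets $\{y\ne0\}$ and $Z^c$ cover $(\alpha,\beta)\times[0,T]$, and $a=0$ on the second. So all $x$-derivatives of $a$ are continuous there. Near $\alpha$ and $\beta$ we have $y=W$, and (\ref{flat}) shows that these derivatives tend to zero at $\alpha$ and $\beta$, uniformly in $t$. Hence $a$ has paths in $C([0,T];H^\infty)$. For deterministic $w$, carry out the construction on a one-point probability space. \qed

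\subsection{Proof of Corollary \ref{C1}}

For i), apply Theorem \ref{T1} with $H=1/2$ and $[\alpha,\beta]\cap\overline{I_0}=\emptyset$. For ii), stop the continuous adapted process $\|a(t)\|_{W^{4,\infty}}$ when it reaches a large constant. Its initial value is deterministic, since $Ly^1(\cdot,0)$ is.

For iii), suppose that $\|a(t)\|_{W^{4,\infty}}$ has a deterministic bound. The process $v=e^{-wA}y$ solves $iv_t+v_{xxxx}=e^{-wA}(ay)$. Gronwall's inequality gives deterministic bounds for $\|y(t)\|_{H^4}=\|v(t)\|_{H^4}$ and for $\|v_t(t)\|_{L^2}$. In particular $\|y(t)-v(t)\|_{L^2}\le C|w(t)|$.

Each event $\{\sup_{[0,T]}|w|<1/n\}$ has positive probability, so it contains a point $\omega_n$ at which all the preceding statements hold. The functions $y(\omega_n)$ are supported in $[\alpha,\beta]$. By the Arzel\`a--Ascoli theorem and interpolation, a subsequence converges in $C([0,T];H^3(\R))$ to some $\bar y$. We may also assume that $a(\omega_n)\to\bar a$ weakly-$*$ in $L^\infty(0,T;W^{4,\infty})$. Then $i\bar y_t+\bar y_{xxxx}=\bar a\bar y$, $\bar y=0$ for $x<\alpha$, and $\bar y(\cdot,0)=y(\cdot,0)\not\equiv0$. This contradicts \cite[Corollary 1.2]{G} with $b=0$. \qed

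\section{Proof of Theorem \ref{T2} and Corollary \ref{C2}}

\subsection{Proof of Theorem \ref{T2}}

Let $K\ge1$ be an absolute constant, to be fixed in Step 3. Put $\varepsilon_0=1/(20K^2)$, $\lambda_0=K$ and $h=K\lambda^{-7/2}\le1$. In this subsection, $C$ and $c$ are absolute constants independent of $K$. Extend $u,f,g$ by zero, and $w$ by constants, to all times. In Steps 1 and 2 we assume that $u,f,g$ vanish outside a time interval $\Delta$ of length $h$, and all $L^2$ norms in time are taken over $\Delta$.

\textbf{Step 1.} We first use a linear weight. Let $\tau\in[\lambda,2\lambda]$, $(U,F,G)=e^{\tau x}(u,f,g)$ and $\zeta=i\xi-\tau$. The Fourier transform in $x$ satisfies
\[
id\widehat U+\zeta^4\widehat U\,dt=\widehat F\,dt+(\zeta^2\widehat U+\widehat G)\,dw .
\]
We solve from the left end of $\Delta$ if $\im\zeta^4>0$, and from the right end if $\im\zeta^4<0$. For $\xi\ne0,\pm\tau$ this gives
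\begin{gather}
\widehat U(\xi,t)=\int_\Delta\cK_w(\xi,t,s)\big(\widehat F(\xi,s)\,ds+\widehat G(\xi,s)\,dw(s)\big),\label{rep}\\
\cK_w=-i\operatorname{sgn}(t-s)\,\mathbf 1_{\{(t-s)\im\zeta^4>0\}}\,e^{i\zeta^4(t-s)-i\zeta^2(w(t)-w(s))}.\nonumber
\end{gather}
Write (\ref{rep}) as $U=\mathcal R_wF+U_1$, and let $\cK_0,\mathcal R_0$ correspond to $w=0$.

If $|\xi|\le4\lambda$, then $|\zeta^2(w(t)-w(s))|\le20\varepsilon_0K^{4/7}\le1/K$. Since $|\cK_0|\le1$, we get $|\cK_w-\cK_0|\le2/K$. If $|\xi|>4\lambda$, then $|\im\zeta^4|\ge3\tau|\xi|^3$, while
\[
|\im\zeta^2||w(t)-w(s)|\le2\tau|\xi||t-s|^{1/2}\le\tau|\xi|^3|t-s|+1 .
\]
In this case $|\cK_w|+|\cK_0|\le Ce^{-\lambda^4|t-s|}$. Schur's test and Plancherel's theorem now give, for the operator norm on $L^2(\R\times\Delta)$,
\begin{equation}\label{pert}
\|\mathcal R_w-\mathcal R_0\|\le2h/K+C\lambda^{-4}\le C\lambda^{-7/2}.
\end{equation}

On test functions, $\mathcal R_0$ is given by the locally integrable space-time Fourier multiplier $(\zeta^4-\nu)^{-1}$, where $\nu$ is dual to $t$. For $\nu\ne\tau^4,-4\tau^4$, its inverse transform in $\xi$ is bounded by $C\tau^{-3}$. If $|\nu|\le\tau^4/2$, this follows from $|\zeta^4-\nu|\ge|\zeta|^4/2$. Otherwise we write
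\[
\frac1{\zeta^4-\nu}=\sum_{z^4=\nu}\frac1{4z^3}\,\frac1{i\xi-\tau-z},
\]
and note that $(i\xi-\tau-z)^{-1}$ has inverse transform bounded by $1$, as $\operatorname{Re}(\tau+z)\ne0$. By Plancherel's theorem in $t$ and Minkowski's inequality, $\mathcal R_0$ maps $L^1_xL^2_t$ into $L^\infty_xL^2_t$ with norm at most $C\lambda^{-3}$. With (\ref{pert}), we obtain
\begin{equation}\label{loc}
\|\mathbf 1_J\mathcal R_w\mathbf 1_{J'}\|\le C\lambda^{-7/2}
\end{equation}
for all space intervals $J,J'$ of length at most $\lambda^{-1/2}$.

It remains to bound $U_1$. On the part of $\Delta$ where it is nonzero, $s\mapsto\cK_w$ is bounded by $C$. Since $|e^z-e^{z'}|\le|z-z'|\max(|e^z|,|e^{z'}|)$, its $C^{4/7}$ norm there is at most $C|\zeta|^4$. Five integrations by parts in $x$ give $\|\widehat G(\xi,\cdot)\|_{C^{4/7}}\le C|\zeta|^{-5}e^{\tau\eta}\|g\|_*$. Young's inequality $|\int\phi\,dw|\le C\|\phi\|_{C^{4/7}}$, valid here on intervals of length at most $1$, gives $|\widehat U_1|\le C|\zeta|^{-1}e^{\tau\eta}\|g\|_*$. Hence
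\begin{equation}\label{rem}
\|U_1\|_{L^2}\le Ce^{\tau\eta}\|g\|_* .
\end{equation}

\textbf{Step 2.} Divide $I$ into $\lceil\lambda^{1/2}\rceil$ consecutive equal intervals $J_m$. Let $l_m$ be the tangent line to $\lambda\psi$ at the midpoint $\xi_m$ of $J_m$. Its slope lies in $[\lambda,2\lambda]$, and $\lambda\psi-l_m=\lambda(x-\xi_m)^2/2$. Use this slope as $\tau$ in Step 1. Then (\ref{loc}) and (\ref{rem}) give
\[
\|\mathbf 1_{J_m}e^{\lambda\psi}u\|_{L^2}\le C\lambda^{-7/2}\sum_{m'}e^{-c|m-m'|^2}\|\mathbf 1_{J_{m'}}e^{\lambda\psi}f\|_{L^2}+Ce^{\lambda\psi(\eta)}\|g\|_* .
\]
Squaring and summing over $m$, we get
\begin{equation}\label{short}
\|e^{\lambda\psi}u\|_{L^2}^2\le C\lambda^{-7}\|e^{\lambda\psi}f\|_{L^2}^2+C\lambda^{1/2}e^{2\lambda\psi(\eta)}\|g\|_*^2 .
\end{equation}

\textbf{Step 3.} In the general case, take smooth real functions $\kappa_n(t)$, supported in intervals of length $h$, with $\sum\kappa_n^2=1$ and $\sum|\kappa_n'|^2\le Ch^{-2}$ on $[0,T]$. We need at most $C(T)\lambda^{7/2}$ of them, and $\|\kappa_ng\|_*\le C\lambda^2\|g\|_*$. Apply (\ref{short}) to $(\kappa_nu,\ \kappa_nf+i\kappa_n'u,\ \kappa_ng)$ and sum over $n$. Since $\lambda^{-7}h^{-2}=K^{-2}$, we find
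\[
\|e^{\lambda\psi}u\|_{L^2(Q)}^2\le C\lambda^{-7}\|e^{\lambda\psi}f\|_{L^2(Q)}^2+\frac C{K^{2}}\|e^{\lambda\psi}u\|_{L^2(Q)}^2+C(T)\lambda^8e^{2\lambda\psi(\eta)}\|g\|_*^2 .
\]
Fixing $K$ with $C/K^2\le1/2$ proves (\ref{car2}). \qed

\subsection{Proof of Corollary \ref{C2}}

If $\gamma<4/7$, choose $H\in(\gamma,4/7)$ and an $H$-rough function $w$. Then $w\in C^\gamma$, and Theorem \ref{T1} with $[\alpha,\beta]\cap\overline{I_0}=\emptyset$ refutes both statements.

Let $\gamma\ge4/7$. The equation is invariant under reflection in $x$. So it suffices to show that, if $y,y_x,y_{xx},y_{xxx}$ vanish at $x=\xi_1\in(0,1]$ for all $t$, then $y=0$ for $x<\xi_1$. Replace $y$ by zero for $x>\xi_1$. The result is a solution with values in $H^4$.

For $0<r<\xi_1$, the function $y(\xi_1-r+rx,r^4t)$ solves an equation of the same form with modulation $r^{-2}w(r^4t)$. This change multiplies the $\frac47$-H\"older seminorm by $r^{2/7}$. So the new seminorm is at most $\varepsilon_0$ if $r\le r_0$, where $r_0$ depends only on $w$. We show that the rescaled solution, still called $y$, vanishes for $0<x<1$. Repeating the argument then covers $(0,\xi_1)$.

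Fix $\eta\in(0,1)$ and an interior time $t_0$. Let $\chi(x)$ be smooth, with $\chi=0$ for $x\le\eta/2$ and $\chi=1$ for $x\ge\eta$. Let $\kappa_0(t)$ be a cutoff supported in the open time interval and equal to $1$ near $t_0$. Choose $N$ so that $N(t-t_0)^2\ge2$ on $\operatorname{supp}\kappa_0'$. Put $\kappa=\kappa_0e^{-\lambda N(t-t_0)^2}$ and $u=\chi\kappa y$. Theorem \ref{T2} applies with
\begin{gather*}
g=-\kappa[\partial_x^2,\chi]y,\qquad f=(a-2i\lambda N(t-t_0))u+f_1,\\
f_1=\kappa[\partial_x^4,\chi]y+i\kappa_0'e^{-\lambda N(t-t_0)^2}\chi y .
\end{gather*}
We have $\|g\|_*\le C\lambda$. Since $\psi\le3/2$ on $I$, we also have $\|e^{\lambda\psi}f_1\|_{L^2}\le Ce^{\lambda\psi(\eta)}$. For large $\lambda$, the first term of $f$ is absorbed on the left of (\ref{car2}). Therefore $\|e^{\lambda\psi}u\|_{L^2}\le C\lambda^5e^{\lambda\psi(\eta)}$.

Letting $\lambda\to\infty$, we see that $\chi\kappa_0y=0$ wherever $\psi(x)-N(t-t_0)^2>\psi(\eta)$. In particular $y(x,t_0)=0$ for $x>\eta$. Since $\eta$ and $t_0$ are arbitrary, $y=0$. \qed

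\section{Proof of Theorem \ref{T3}}

Fix $(x_*,t_*)\in Q$ with $x_*\notin\overline{I_0}$. After a reflection, $\Theta_x(x_*,t_*)=-c_*<0$. Take $\lambda=k/c_*$. Fix $H\in[1/2,4/7)$, and let $\delta,q,\ell,h$ be as in Section 3. Put $h_0=k^{-4\delta}h$.

Define $\cG$ and $M$ as there, with the sign $+$ and $w\equiv0$, and with $x_k,t_j,V(x_k)$ replaced by $x_*,t_*,\lambda\Theta(x_*,t_*)$. Lemma \ref{L4} still holds, since the only property of $w$ used in its proof is (\ref{osc}). Taylor's formula and (\ref{im}) give, on the box,
\begin{equation}\label{tm}
\theta M=\exp\big(-(\tfrac12+o(1))qX^2-(8+o(1))(t-t_*)/h_0\big).
\end{equation}
For $t\ge t_*$ put
\[
v=\chi_{[x_*-\ell,x_*+\ell],\ell/2}(x)\,\vartheta\big(2(t_*+h-t)/h\big)\,\cG[1],\qquad
\mathcal B(t)=B(t\wedge(t_*+h_0))-B(t_*).
\]
Let $y=\mathcal Bv$ for $t\ge t_*$, and $y=0$ for $t\le t_*$. Then $y$ solves (\ref{gao}) with
\[
f=\mathcal B\,(iv_t+v_{xxxx}),\qquad g=i\mathbf 1_{[t_*,t_*+h_0]}\,v,
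\]
and $\mathcal O(y)=0$ for large $k$.

Since $\cG[1]$ solves the free equation, $f$ vanishes unless $|X|\ge\ell/2$ or $t-t_*\ge h/2$. By Lemma \ref{L4} and (\ref{tm}), $E\int_Q\theta^2|f|^2$ therefore decays faster than every power of $k$. Lemma \ref{L4} also gives $|\partial_x^mv|\le Ck^mM$ for $m\le2$. So the last term of (\ref{carl}) is at most $Ck^4q^{-1/2}h_0$.

On the set where $|X|\le q^{-1/2}$ and $h_0/2\le t-t_*\le h_0$, we have $\theta|v|\ge c$ and $E\mathcal B^2\ge h_0/2$. So the left side of (\ref{carl}) is at least $ck^7q^{-1/2}h_0^2$. The assumed estimate thus implies $k^{3+s}h_0\le C$ for all large $k$, that is,
\[
3+s\le4\delta+(2-3\delta)/H .
\]
Letting $\delta\to0$ and then $H\to4/7$ gives $s\le1/2$. \qed

\end{document}
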